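\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf A reweighted Bregman-Kaczmarz method with rates of arbitrary order for compressible multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study row-action methods that minimize a strongly convex function subject to $m$ linear equations. After $k$ row accesses, the accelerated randomized Bregman-Kaczmarz method has mean squared error $\mathcal O(R_2^2(m/k)^2)$, where $R_p$ denotes the $\ell_p$ (quasi-)norm of a Lagrange multiplier of the row-normalized system. We give a method without tuning parameters which learns its sampling probabilities from residuals. Under the same assumptions, its error is $\mathcal O(R_p^2(m/k)^{1+2/p}+R_1^2/k)$ for all $0<p\le1$ simultaneously. For $p<1$ the exponent exceeds the value $3$ known from optimization in $\ell_1$ geometry, and it is unbounded as $p\to0$. The same method covers $1\le p\le2$ and recovers the earlier bound at $p=2$. If a multiplier has $S$ nonzero entries, distance $\varepsilon$ to the solution is reached with $\tilde{\mathcal O}(mS+\sqrt{mS}R_1/\varepsilon)$ accesses. For every $p$, the exponent $1+2/p$ is optimal among methods that act only on violated equations.
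\end{abstract}

\section{Introduction}
Let $\bA\in\RR^{m\times n}$ have nonzero rows $a_i^\top$, let $b$ lie in its range, and let $f:\RR^n\to\RR$ be $1$-strongly convex, possibly nonsmooth. We want to approximate the solution $\hat x$ of
\begin{equation}\label{eq:PB}
\min_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b
\end{equation}
when $\bA$ can only be read row by row. Cost is measured by the number $k$ of row accesses, or by the number $\tau=k/m$ of passes. Given a Lagrange multiplier $\hat y$ of \eqref{eq:PB} and a dual starting point $y_0$, put
\[
R_p=\Big(\sum_{i=1}^m\|a_i\|_2^p\,|\hat y_i-y_{0,i}|^p\Big)^{1/p},\qquad 0<p\le2 .
\]
Let $D_k\ge\frac12\|x_k-\hat x\|_2^2$ be the Bregman distance from the iterate $x_k$ to $\hat x$. Tondji, Lorenz and Necoara \cite{TLN} introduced the accelerated randomized Bregman-Kaczmarz method (ARBK). Their main theorem is the estimate
\begin{equation}\label{eq:old}
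\EE[D_k]\le\frac{4m^2}{(k-1+2m)^2}\Big(\big(1-\tfrac1m\big)D_0+\tfrac12R_2^2\Big)
\end{equation}
(with uniform sampling, as specified in \cite[Theorem 4.5]{TNL}). This bound does not improve when a few equations carry most of the multiplier. Neither does ARBK itself, see Example~\ref{ex:arbk}. We show that the exponent $2$ can be raised as far as the decay of the entries of $\hat y$ allows, without knowing which equations matter.

\subsection{Related work}
The randomized Kaczmarz method \cite{SV} and its sparse variant \cite{SL} are coordinate descent methods for the dual problem \cite{Petra}. ARBK is obtained from the accelerated coordinate method of \cite{FR}, which builds on \cite{Nes}. Fixed nonuniform probabilities \cite{LS,AQRY,NS} improve the dependence on the row norms and keep the exponent $2$. Linear rates are available under an error bound \cite{TNL,LDY}, and sparsity can be exploited under restricted strong convexity \cite{TBGD}. These rates involve a further condition number, which $R_p$ does not control. Adaptive probabilities for nonaccelerated coordinate methods are studied in \cite{CQR,PCJ}.

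The closest results with a larger exponent use $\ell_1$ geometry. Carmon, Jambulapati, Jin and Sidford \cite{CJJS} minimize a maximum of $m$ smooth losses with $\tilde{\mathcal O}(m\varepsilon^{-2/3}+\sqrt m/\varepsilon)$ queries. Karmarkar, O'Carroll and Sidford \cite{KOS} solve $\ell_2$-$\ell_1$ matrix games with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products. For smooth minimization over an $\ell_1$ ball, cubic rates were recently obtained for quadratics \cite{Ouy} and, up to logarithms, in general \cite{MBGM,LGD}. In our scaling all of these correspond to $p=1$ and the exponent $3$. For $p<1$ the $\ell_p$ ball is not convex and its convex hull is the $\ell_1$ ball, so these bounds give nothing beyond that exponent.

Our construction borrows several ideas. Rows with large residuals have their weights doubled, as in Clarkson's algorithm \cite{Cla}. Small residuals are controlled by a moving barrier of the kind used in \cite{BSS,ALO}. We add surrogate equations \cite{YM} in order to make a new residual almost orthogonal to aggregates of earlier ones, which is how Nemirovski's method \cite{Nem} obtains acceleration. Subproblems are accepted by a relative error test in the spirit of \cite{MS}, and the use of several stage lengths is related to \cite{FQ}.

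\subsection{Contribution}
We propose the reweighted Bregman-Kaczmarz method (RWBK, Algorithm~\ref{alg:main}). It needs no information on $p$, $\hat y$ or the target accuracy, and we assume no error bound, incoherence or rank condition.
\begin{itemize}
\item For every $0<p\le1$ and $k\ge m$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\EE[D_k]\le C_p\Big(R_p^2\Big(\frac mk\Big)^{1+2/p}+\frac{R_1^2}{k}\Big).
\end{equation}
The first term dominates for $k\le m^{1+p/2}$. To our knowledge, no exponent above $3$ was known in this generality. The theorem also contains a sharper bound for larger $k$, and bounds for $1\le p\le 2$ which include \eqref{eq:old} up to an absolute constant. No logarithmic factors occur.
\item Theorem~\ref{thm:sparse} bounds the cost in terms of the best $S$-term approximation of $\hat y$, for all $S$ at once. If $\hat y-y_0$ has boundedly many nonzero entries and $\varepsilon=R_1/\sqrt m$, the cost is $\tilde{\mathcal O}(m)$. In this case \eqref{eq:old} gives $\mathcal O(m^{3/2})$, and a cubic rate would give $\mathcal O(m^{4/3})$.
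\item Theorem~\ref{thm:lower} shows that $1+2/p$ is the best possible exponent for each $p\in(0,2]$, in a class that contains ARBK, its restarted variants and RWBK.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:notation} fixes notation and introduces a measure of compressibility. The method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and basic notions}\label{sec:notation}
We write $[m]=\{1,\dots,m\}$ and $e_i$ for the unit vectors. The letters $c,C$ denote positive absolute constants, $C_p$ depends only on $p$, and $\tilde{\mathcal O}$ hides logarithmic factors. The conjugate $f^*$ has a $1$-Lipschitz gradient, and $f(x)+f^*(x^*)\ge\scp{x^*}{x}$ with equality for $x=\nabla f^*(x^*)$. For $x^*\in\partial f(x)$ the Bregman distance is
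\[
D_f^{x^*}(x,x')=f(x')-f(x)-\scp{x^*}{x'-x}\ge\tfrac12\|x-x'\|_2^2 .
\]

\begin{definition}
For $y\in\RR^m$ and real $s\ge0$ let
\[
\varphi_s(y)=\min\Big\{\sum_{i=1}^m2^{-\mu_i}|y_i| :\ \mu_i\in\{0,1,2,\dots\},\ \sum_{i=1}^m\mu_i\le s\Big\}.
\]
This is the smallest $\ell_1$ norm that can be reached by halving an entry at most $s$ times in total. For $S\in[m]$, let $\sigma_S(y)$ be the $\ell_1$ norm of $y$ after deleting its $S$ entries of largest modulus.
\end{definition}

\begin{lemma}\label{lm:phi}
For $0<p\le1$ and $s>0$ we have $\varphi_s(y)\le(2/(ps))^{1/p-1}\|y\|_p$. For $s=S\lceil\log_2(2m)\rceil$ we have $\varphi_s(y)\le\sigma_S(y)+\|y\|_1/m$.
\end{lemma}
\begin{proof}
Let $y\neq0$ and $\zeta=(2/(ps))^{1/p}\|y\|_p$. Choose $\mu_i\ge0$ minimal with $2^{-\mu_i}|y_i|\le\zeta$. If $\mu_i>0$, then $\mu_i\le\log_2(2|y_i|/\zeta)\le\frac2p(|y_i|/\zeta)^p$. Hence $\sum_i\mu_i\le s$ and $\varphi_s(y)\le\sum_i\min\{\zeta,|y_i|\}\le\zeta^{1-p}\|y\|_p^p$, which is the first claim. For the second, take $\mu_i=\lceil\log_2(2m)\rceil$ on the $S$ largest entries and $\mu_i=0$ elsewhere.
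\end{proof}

\section{Coordinate descent and the reweighted Bregman-Kaczmarz method}\label{sec:method}
We divide the $i$th equation by $\|a_i\|_2$ and replace $f$ by $f-\scp{\bA^\top y_0}{\cdot}$. This changes neither $\hat x$, nor Bregman distances, nor $R_p$. So from now on
\[
\|a_i\|_2=1,\qquad y_0=0,\qquad R_p=\|\hat y\|_p .
\]
The dual problem is to minimize $\Psi(y)=f^*(\bA^\top y)-\scp by$. Its minimum $\Psi^*=-f(\hat x)$ is attained because $f$ is finite and the constraints are affine and consistent. Below, $\hat y$ is any minimizer. As in \cite{TLN}, Fenchel's equality shows that
\[
D(y):=\Psi(y)-\Psi^*=D_f^{\bA^\top y}\big(\nabla f^*(\bA^\top y),\hat x\big).
\]
Smoothness of $f^*$ gives $D_0=D(0)\le\frac12\|\bA^\top\hat y\|_2^2\le\frac12R_1^2$. Every $x\in\RR^n$ defines an affine minorant
\[
\ell_x(y):=\scp{y}{\bA x-b}-f(x)\le\Psi(y).
\]
It depends concavely on $x$, and for $x=\nabla f^*(\bA^\top y')$ it is the linearization of $\Psi$ at $y'$.

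The basic unit of the method is an \emph{epoch}. It works on the system extended by two surrogate equations $\scp{\bA^\top d}{x}=\scp db$ and $\scp{\bA^\top d'}{x}=\scp{d'}b$. Its input is a center $v\in\RR^m$, a number $L\ge1$ with $mL$ an integer, a matrix $\bP=[\mathbf I_m,d,d']$ and weights $q\in\RR^{m+2}$ such that
\begin{equation}\label{eq:adm}
\|d\|_1\le1,\qquad\|d'\|_1\le1,\qquad q_j\ge1,\qquad Q:=\sum_jq_j\le5m .
\end{equation}
The weights define mutually dual norms $|h|^2=\sum_jh_j^2/q_j^2$ and $|g|_*^2=\sum_jq_j^2g_j^2$ on $\RR^{m+2}$. Algorithm~\ref{alg:epoch} applies accelerated coordinate descent with nonuniform sampling, in the style of \cite{AQRY,NS}, to
\[
\Phi(h)=\Psi(v+\bP h)+\frac{|h|^2}{2L^2}.
\]
Its output $(y^+,\bar x,r)$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\Psi(y^+)+\frac{L^2}{2}|\bP^\top r|_*^2\le\ell_{\bar x}(v).
\end{equation}

\begin{algorithm}[ht]
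\caption{Epoch$(v,\bP,q,L)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE set $N=120mL$ and $h_0=z_0=0\in\RR^{m+2}$
\FOR{$l=1,\dots,N$}
\STATE $w_l=\frac{l-1}{l+1}h_{l-1}+\frac2{l+1}z_{l-1}$ and $\xi_l=\nabla f^*(\bA^\top(v+\bP w_l))$
\STATE draw $j\in[m+2]$ with probability $q_j/Q$
\STATE $g=\scp{\bA^\top\bP e_j}{\xi_l}-\scp{\bP e_j}{b}+w_{l,j}/(Lq_j)^2$, which equals $\nabla_j\Phi(w_l)$
\STATE $h_l=w_l-\frac g2e_j$ and $z_l=z_{l-1}-\frac{lq_jg}{8Q}e_j$
\ENDFOR
\RETURN $y^+=v+\bP h_N$, \ $\bar x=\sum_{l=1}^N\frac{2l}{N(N+1)}\xi_l$, \ $r=\bA\bar x-b$
\end{algorithmic}
\end{algorithm}

A \emph{stage} of level $\lambda\in\{1,2,\dots\}$ (Algorithm~\ref{alg:stage}) is a sequence of epochs. After each accepted epoch the residual is normalized. A large entry at least doubles the weight $\beta_i$ of its row. The other entries are added to a vector $U$, which a barrier keeps inside $(-\Lambda,\Lambda)^m$. RWBK runs stages according to a fixed schedule. We use the convention $0/0=0$.

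\begin{algorithm}[ht]
\caption{Stage$(y,\lambda)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE set $M=\min\{\lambda,m\}$, $L=\lambda/M$, $T=8M$, $\theta=1/M$
\STATE set $\beta=(1,\dots,1)\in\RR^m$, $G=U=0\in\RR^m$, $\Lambda=3$
\STATE for the current $(\Lambda,U)$ write $\rho_i^\pm=1/(\Lambda\mp U_i)$ and $\kappa_i=4(\rho_i^+)^2+4(\rho_i^-)^2$
\FOR{$t=1,\dots,T$}
\STATE \textbf{while} $\sum_i\kappa_i>m$ \textbf{do} $\Lambda\leftarrow\Lambda+1/T$
\STATE $q=(\beta+\kappa,m,m)$, \ $d_i=\frac4m\big((\rho_i^+)^2-(\rho_i^-)^2\big)$, \ $d'=G/\|G\|_1$, \ $\bP=[\mathbf I_m,d,d']$
\STATE repeat $(y^+,\bar x,r)=\text{Epoch}((1-\theta)y,\bP,q,L)$ until \eqref{eq:test} holds
\STATE $\pi=\max\{\Psi(y)-\Psi(y^+),0\}$; if $\pi>0$, set $y\leftarrow y^+$
\STATE $\nu=(|\bP^\top r|_*^2+2\pi/L^2)^{1/2}$, \ $\Delta=r/\nu$, \ $X=\sqrt{m/T}\,\Delta$, \ $G\leftarrow G+\Delta$
\STATE for each $i\in[m]$: set $\beta_i\leftarrow\beta_i+q_i^2X_i^2$, and if $q_iX_i^2\le1$ set $U_i\leftarrow U_i+X_i$
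\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Reweighted Bregman-Kaczmarz method (RWBK)}\label{alg:main}
\begin{algorithmic}[1]
\STATE set $y=0$
\FOR{rounds $j=0,1,2,\dots$}
\STATE for $i=0,\dots,j$: apply $y\leftarrow\text{Stage}(y,4^{j-i})$ exactly $2^i$ times
\ENDFOR
\STATE \textbf{Output} after $k$ row accesses: $x_k=\nabla f^*(\bA^\top y)$ for the current $y$; then $D_k=D(y)$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
As in \cite{LS,FR}, one stores $z_l$ and $u_l=l(l+1)(h_l-z_l)$ together with their images under $\bA^\top\bP$. Then $w_l=z_{l-1}+u_{l-1}/(l(l+1))$, and a step changes one entry of $z$ and one of $u$. It therefore costs $\mathcal O(n)$ operations and one evaluation of $\nabla f^*$, like a step of ARBK. We count a step on a surrogate equation as a row access. One sweep over the rows forms $\bA^\top v,\bA^\top d,\bA^\top d'$, and another forms $r$. Hence an epoch takes at most $122mL$ row accesses. The remaining work is $\mathcal O(m+n)$ per epoch, amortized, plus $\mathcal O(1)$ values of $f$ and $f^*$. The storage is $\mathcal O(m+n)$.
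\end{remark}

\section{Convergence results for the reweighted Bregman-Kaczmarz method}\label{sec:conv}
We analyze in turn one epoch, the weights and one stage. The theorems then follow from the schedule.

\begin{lemma}\label{lm:epoch}
Under \eqref{eq:adm}, an epoch is accepted with probability at least $1/2$.
\end{lemma}
\begin{proof}
Put $\alpha_l=l/(8Q^2)$ and $H_l=\alpha_1+\dots+\alpha_l=l(l+1)/(16Q^2)$. Then $H:=H_N\ge36L^2$ and
\[
H_lw_l=H_{l-1}h_{l-1}+\alpha_lz_{l-1},\qquad z_l-z_{l-1}=-\alpha_lQq_jg\,e_j .
\]
Since $\|\bA^\top\bP e_j\|_2\le1$ and $Lq_j\ge1$, the coordinate Lipschitz constants of $\nabla\Phi$ are at most $2$. Thus $\Phi(h_l)\le\Phi(w_l)-g^2/4$. Moreover $|z_l-z_{l-1}|^2=\alpha_l^2Q^2g^2\le H_lg^2/4$. If $\Phi_l$ is the linearization of $\Phi$ at $w_l$, it follows that
\begin{align*}
H_l\Phi(h_l)+|z_l-z_{l-1}|^2&\le H_l\Phi_l(w_l)=H_{l-1}\Phi_l(h_{l-1})+\alpha_l\Phi_l(z_{l-1})\\
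&\le H_{l-1}\Phi(h_{l-1})+\alpha_l\Phi_l(0)+\alpha_l\scp{\nabla\Phi(w_l)}{z_{l-1}} .
\end{align*}
Let $\mathbf W=\mathrm{Diag}(q_j^2)$. Given the first $l-1$ steps, $z_l-z_{l-1}$ has mean $-\alpha_l\mathbf W\nabla\Phi(w_l)$. So the last term above is the conditional mean of $\frac12(|z_{l-1}|^2-|z_l|^2+|z_l-z_{l-1}|^2)$. Let $\bar\Phi=H^{-1}\sum_l\alpha_l\Phi_l$, an affine function with gradient $\bar g$. Summation yields
\[
\EE\Big[H\Phi(h_N)+\tfrac12|z_N|^2+\tfrac12\sum_l|z_l-z_{l-1}|^2\Big]\le H\,\EE[\bar\Phi(0)].
\]
The vector $z_N+H\mathbf W\bar g$ is the sum of the centered increments of $z$, so $\EE|z_N+H\mathbf W\bar g|^2\le\EE\sum_l|z_l-z_{l-1}|^2$. Also $H^2|\bar g|_*^2\le2|z_N|^2+2|z_N+H\mathbf W\bar g|^2$. Therefore
\begin{equation}\label{eq:est}
\EE\Big[\Phi(h_N)-\bar\Phi(0)+\tfrac H4|\bar g|_*^2\Big]\le0 .
\end{equation}

Now let $\tilde\Phi(h)=\ell_{\bar x}(v+\bP h)+|h|^2/(2L^2)$. Concavity of $x\mapsto\ell_x$ and convexity of $|\cdot|^2$ give $\bar\Phi\le\tilde\Phi\le\Phi$. Let $\tilde h$ and $h^\star$ minimize $\tilde\Phi$ and $\Phi$, and put $\Gamma=\Phi(h_N)-\tilde\Phi(\tilde h)$. The point $h^\star$ is deterministic. Since $\tilde\Phi(\tilde h)=\ell_{\bar x}(v)-\frac{L^2}2|\bP^\top r|_*^2$, the test \eqref{eq:test} is equivalent to $\Gamma\le|h_N|^2/(2L^2)$. By strong convexity of both functions,
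\begin{equation}\label{eq:gap}
\Gamma\ge\Phi(h_N)-\Phi(h^\star)+\tilde\Phi(h^\star)-\tilde\Phi(\tilde h)\ge\frac{|h_N-h^\star|^2+|\tilde h-h^\star|^2}{2L^2}.
\end{equation}
On the other hand,
\[
\Gamma\le\Phi(h_N)-\bar\Phi(0)-\scp{\bar g}{\tilde h}\le\Phi(h_N)-\bar\Phi(0)+\tfrac H4|\bar g|_*^2+|\tilde h|^2/H .
\]
By \eqref{eq:est} and \eqref{eq:gap}, $H\,\EE\Gamma\le\EE|\tilde h|^2\le2|h^\star|^2+4L^2\EE\Gamma$. Hence $\EE\Gamma\le|h^\star|^2/(16L^2)$. By Markov's inequality, $\Gamma\le|h^\star|^2/(8L^2)$ with probability at least $1/2$. On this event \eqref{eq:gap} gives $|h_N-h^\star|\le|h^\star|/2$, and so $|h_N|^2/(2L^2)\ge|h^\star|^2/(8L^2)\ge\Gamma$.
\end{proof}

The next lemma is deterministic and is the core of the argument. Part (ii) discards a few epochs that depend on $y$. This is done only in the analysis, and it is what allows a bound that is not convex in $y$. We write $\Delta_t$ for the vector $\Delta$ in iteration $t$ of a stage.

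\begin{lemma}\label{lm:weights}
In every stage the following statements hold.
\begin{enumerate}
\item[(i)] We always have $\|U\|_\infty<\Lambda\le11$, and every epoch satisfies \eqref{eq:adm}.
\item[(ii)] For all $y\in\RR^m$ and $s\ge0$ there is $I\subseteq[T]$ with $|I|\ge T-s$ and
\[
\Big|\sum_{t\in I}\scp{\Delta_t}{y}\Big|\le2\varphi_s(y)+12\sqrt{(s+1)T/m}\;\|y\|_1 .
\]
\item[(iii)] For all $y\in\RR^m$ and $1\le p\le2$ we have $\big|\sum_{t=1}^T\scp{\Delta_t}{y}\big|\le34M^{1-1/p}\|y\|_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The normalization gives $|\bP^\top\Delta|_*\le1$. In each iteration, therefore,
\begin{equation}\label{eq:norm}
\sum_{i=1}^mq_i^2X_i^2\le\frac mT,\qquad|\Delta_i|\le\frac1{q_i},\qquad|\scp d\Delta|\le\frac1m,\qquad|\scp{d'}\Delta|\le\frac1m .
\end{equation}
We say that row $i$ \emph{jumps} if $q_iX_i^2>1$. Let $\tilde X$ be $X$ with the entries of the jumping rows set to zero, so that $U$ is updated to $U+\tilde X$.

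(i) By \eqref{eq:norm}, $\sum_i\beta_i\le2m$ throughout. After the while loop $\sum_i\kappa_i\le m$. Together with $\beta_i\ge1$ and $|d_i|\le\kappa_i/m$, this proves \eqref{eq:adm}. Consider
\[
F(\Lambda,U)=\Lambda+\frac4m\sum_i(\rho_i^++\rho_i^-),\qquad\Lambda>\|U\|_\infty,
\]
whose initial value is $17/3$. It is convex in $\Lambda$, with derivative $1-\frac1m\sum_i\kappa_i\le1$. The derivative is negative at every value visited by the while loop except the last. So the loop raises $F$ by at most $1/T$.

Next, $|\rho_i^\pm\tilde X_i|\le\frac12\sqrt{\kappa_i/q_i}\le\frac12$, so the update of $U$ preserves $\|U\|_\infty<\Lambda$. We use $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le\frac12$, and $8(\rho_i^+)^3+8(\rho_i^-)^3\le\kappa_i^{3/2}\le q_i^2$. This gives
\[
F(\Lambda,U+\tilde X)-F(\Lambda,U)\le\scp d{\tilde X}+\frac1m\sum_iq_i^2\tilde X_i^2 .
\]
If row $i$ jumps, then $q_i|X_i|>1$ and $|d_iX_i|\le q_i|X_i|/m\le q_i^2X_i^2/m$. By \eqref{eq:norm} and $T\le8m$, the right-hand side is thus at most
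\[
\scp dX+\frac1m\sum_iq_i^2X_i^2\le\frac1{\sqrt{mT}}+\frac1T\le\frac4T .
\]
Hence $\Lambda\le F\le17/3+5<11$ during the whole stage.

(ii) Fix a row $i$, and let $\beta_i^+$ denote the updated weight. At a jump, $\beta_i^+>\beta_i+q_i\ge2\beta_i$. If the jump is preceded by $\mu$ earlier jumps of that row, then
\begin{equation}\label{eq:jump}
|\Delta_i|\le1/q_i\le1/\beta_i\le2^{-\mu}.
\end{equation}
Without a jump, $\beta_i\le q_i$ and $\beta_i^+\le2q_i$, so $X_i^2=(\beta_i^+-\beta_i)/q_i^2\le2(1/\beta_i-1/\beta_i^+)$. As $\beta_i$ starts at $1$ and never decreases, $\sum_t\tilde X_{t,i}^2\le2$. By (i) and Cauchy--Schwarz, every $I\subseteq[T]$ with $|I|\ge T-s$ satisfies
\begin{equation}\label{eq:small}
\Big|\sum_{t\in I}\tilde X_{t,i}\Big|\le\Big|\sum_{t=1}^T\tilde X_{t,i}\Big|+\sum_{t\notin I}|\tilde X_{t,i}|\le11+\sqrt{2s}\le12\sqrt{s+1}.
\end{equation}
Let $(\mu_i)$ attain $\varphi_s(y)$. Form $I$ by removing, for each $i$, the iterations of the first $\mu_i$ jumps of row $i$. At most $s$ iterations are removed. By \eqref{eq:jump}, the remaining jumps of row $i$ contribute at most $2^{1-\mu_i}$ to $|\sum_{t\in I}\Delta_{t,i}|$. By \eqref{eq:small}, the other iterations contribute at most $12\sqrt{(s+1)T/m}$. Multiply by $|y_i|$ and sum over $i$.

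(iii) By (i) and \eqref{eq:jump}, we always have $\|G\|_\infty\le2+11\sqrt{T/m}\le34$. By \eqref{eq:norm}, $|\scp G\Delta|\le\|G\|_1/m\le34$ before the update of $G$, and $\|\Delta\|_2\le1$. So $\|G\|_2^2$ grows by at most $69$ per iteration, and at the end $\|G\|_2\le\sqrt{69T}\le34\sqrt M$. Interpolation gives $\|G\|_{p'}\le34M^{1/p'}$ for the conjugate exponent $p'\ge2$. H\"older's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lm:stage}
A stage of level $\lambda$ with input $y_{\rm in}$ and output $y_{\rm out}$ satisfies
\[
\sqrt{D(y_{\rm out})}\le\tfrac12\sqrt{D(y_{\rm in})}+B(\lambda),
\]
where $B(\lambda)$ is the infimum of the numbers
\begin{align}
&\frac{\varphi_s(\hat y)}{\lambda^{3/2}}+\frac{7R_1}{\lambda}\sqrt{\frac{s+1}m},&&0\le s\le\lambda,\label{eq:B1}\\
&\frac{7R_p}{\lambda}\min\{\lambda,m\}^{1/2-1/p},&&1\le p\le2.\label{eq:B2}
\end{align}
If $\lambda=1$, then also $D(y_{\rm out})\le R_2^2/2$.
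\end{lemma}
\begin{proof}
Let $y$ be the point at the start of an iteration. We have $\ell_{\bar x}(0)=\ell_{\bar x}(\hat y)-\scp r{\hat y}\le\Psi^*-\scp r{\hat y}$ and $\Psi(y)-\pi\le\Psi(y^+)$. So \eqref{eq:test} with $v=(1-\theta)y$ implies
\begin{equation}\label{eq:one}
\Psi(y)-\pi+\frac{L^2}2|\bP^\top r|_*^2\le(1-\theta)\Psi(y)+\theta\Psi^*-\theta\scp r{\hat y}.
\end{equation}
By the definition of $\nu$, this reads $\theta D(y)+L^2\nu^2/2\le2\pi-\theta\scp r{\hat y}$. The left-hand side is at least $L\nu\sqrt{2\theta D(y)}$, and $2\pi\le L\nu\sqrt{2\pi}$. Divide by $L\nu\sqrt{2\theta}$ and recall that $D$ never increases. In iteration $t$ we obtain
\[
\sqrt{D(y_{\rm out})}\le\sqrt{M\pi_t}-\frac{\sqrt{M/2}}{\lambda}\scp{\Delta_t}{\hat y}.
\]
This also holds if $\nu=0$, because then $r=0$, $\pi=0$ and $D(y)=0$. Average over any $I\subseteq[T]$ with $|I|\ge4M$. Since $\sum_t\pi_t\le D(y_{\rm in})$, Cauchy--Schwarz gives
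\[
\sqrt{D(y_{\rm out})}\le\frac12\sqrt{D(y_{\rm in})}+\frac{1}{4\lambda\sqrt{2M}}\Big|\sum_{t\in I}\scp{\Delta_t}{\hat y}\Big| .
\]
With $I=[T]$, Lemma~\ref{lm:weights}(iii) yields \eqref{eq:B2}. If $\lambda\le m$, then $M=\lambda$ and $T-s\ge4M$, so Lemma~\ref{lm:weights}(ii) yields \eqref{eq:B1}. If $\lambda>m$, then \eqref{eq:B1} is at least \eqref{eq:B2} with $p=1$.

For $\lambda=1$ we have $\theta=L=1$. Then \eqref{eq:one} gives $D(y)-\pi\le-\scp r{\hat y}-\frac12\|r\|_2^2\le R_2^2/2$.
\end{proof}

\begin{lemma}\label{lm:rounds}
Let $\eta_j$ be the value of $\sqrt{D(y)}$ after round $j$ of RWBK, and $\eta_{-1}=\sqrt{D_0}$. Let $K_j$ be the number of row accesses in rounds $0,\dots,j$. Almost surely $\eta_0\le R_2$ and
\begin{equation}\label{eq:rec}
\eta_j\le2^{-2^i}\eta_{j-1}+2B(4^{j-i}),\qquad0\le i\le j .
\end{equation}
Moreover $\EE K_j\le6000\,m4^j$ and $\PP(K_j>k)\le2\exp(-ck/(m4^j))$.
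\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lm:stage}, applied to the $2^i$ consecutive stages of level $4^{j-i}$, and from the monotonicity of $D$.

The levels of all stages in rounds $0,\dots,j$ add up to less than $3\cdot4^j$. A stage of level $\lambda$ has $8M$ iterations, and each of its epochs costs at most $122m\lambda/M$. Hence $K_j\le\sum_e\omega_eY_e$, where $e$ runs over all iterations, $Y_e$ counts the epochs tried in iteration $e$, and the deterministic numbers $\omega_e$ have sum $\Omega\le3000\,m4^j$. By Lemma~\ref{lm:epoch}, $Y_e$ is stochastically dominated by a geometric variable with parameter $1/2$. So $\EE Y_e\le2$ and $\EE(4/3)^{Y_e}\le2$. The former bounds $\EE K_j$. The latter and convexity give $\EE(4/3)^{K_j/\Omega}\le2$, and Markov's inequality applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $x_k$ be the output of RWBK after $k\ge m$ row accesses, let $\tau=k/m$, and let $\hat y$ be any dual solution.
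\begin{enumerate}
\item[(a)] For every $0<p\le1$ and every $s\in[1,\tau]$,
\[
\tfrac12\EE\|x_k-\hat x\|_2^2\le\EE[D_k]\le C_p\Big(\frac{R_p^2}{s^{2/p-2}\,\tau^3}+\frac{sR_1^2}{m\tau^2}\Big).
\]
The choice $s=\tau$ gives \eqref{eq:new}.
\item[(b)] For every $1\le p\le2$,
\[
\tfrac12\EE\|x_k-\hat x\|_2^2\le\EE[D_k]\le\frac{C\,R_p^2}{\tau^2\min\{\tau,m\}^{2/p-1}}+2e^{-c\tau}D_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\hat y\ne0$. For real $\lambda\ge1$ define, in cases (a) and (b) respectively,
\[
\psi(\lambda)=\min_{1\le s\le\lambda}\Big(\frac{R_ps^{1-1/p}}{\lambda^{3/2}}+\frac{R_1}\lambda\sqrt{\frac sm}\Big),\qquad
\psi(\lambda)=\frac{R_p}{\lambda}\min\{\lambda,m\}^{1/2-1/p}.
\]
Lemmas~\ref{lm:phi} and~\ref{lm:stage} show that $B\le C_p\psi$. Furthermore $\psi(1)\ge R_p\ge R_2$, and with $\gamma=\frac12+\frac1p$ we have
\begin{equation}\label{eq:reg}
\psi(\lambda)\le(\lambda'/\lambda)^\gamma\,\psi(\lambda'),\qquad1\le\lambda\le\lambda' .
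\end{equation}
This is immediate in case (b). In case (a), if $s'$ is optimal for $\lambda'$, use $s=\min\{s',\lambda\}\ge s'\lambda/\lambda'$ for $\lambda$.

Fix the least $i\ge1$ with $2^{-2^i}4^\gamma\le\frac12$. For $0\le j<i$ we have $\eta_j\le R_2\le\psi(1)\le4^{i\gamma}\psi(4^j)$. For $j\ge i$, \eqref{eq:rec} and \eqref{eq:reg} give
\[
\frac{\eta_j}{\psi(4^j)}\le\frac12\,\frac{\eta_{j-1}}{\psi(4^{j-1})}+2C_p4^{i\gamma}.
\]
After enlarging $C_p$, we conclude that almost surely $\eta_j\le C_p\psi(4^j)$ for all $j\ge0$.

Let $J=\lfloor\log_4\tau\rfloor$. By monotonicity,
\[
D_k\le D_0\mathbf 1_{\{K_0>k\}}+\sum_{j=0}^{J-1}\eta_j^2\,\mathbf 1_{\{K_{j+1}>k\}}+\eta_J^2 .
\]
Put $u_j=\tau/4^j$. Lemma~\ref{lm:rounds} and \eqref{eq:reg} yield
\[
\EE[D_k]\le2e^{-c\tau}D_0+C_p^2\psi(\tau)^2\Big(2\sum_{j=0}^{J-1}u_j^{2\gamma}e^{-cu_j/4}+4^{2\gamma}\Big).
\]
The $u_j\ge1$ form a geometric sequence, so the bracket is bounded in terms of $\gamma$ alone. For $1\le p\le2$ all constants are uniform in $p$, which proves (b). In case (a), $D_0\le R_1^2\le\psi(1)^2\le\tau^{2\gamma}\psi(\tau)^2$, so the first term is absorbed by the second.
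\end{proof}

For $p=2$, part (b) implies \eqref{eq:old} up to an absolute constant. For $p<1$ we have $R_1\le R_p$, so \eqref{eq:new} gives $\EE[D_k]=\mathcal O(R_p^2\tau^{-1-2/p})$ whenever $\tau\le m^{p/2}$. The exponent is $4$ for $p=2/3$ and $5$ for $p=1/2$. The same method also adapts to exact and approximate sparsity.

\begin{theorem}\label{thm:sparse}
Let $\varepsilon>0$, $S\in[m]$ and $s=S\lceil\log_2(2m)\rceil$, and let $\hat y$ be any dual solution. The expected number of row accesses after which RWBK permanently satisfies $D_k\le\varepsilon^2$ is at most
\[
C\log^2\Big(2+\frac{R_1}\varepsilon\Big)\Big(ms+m\Big(\frac{\sigma_S(\hat y)}{\varepsilon}\Big)^{2/3}+\sqrt{ms}\,\frac{R_1}\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
For $\lambda\ge s$, Lemma~\ref{lm:phi} and \eqref{eq:B1} give $B(\lambda)\le\sigma_S(\hat y)\lambda^{-3/2}+11R_1\sqrt{s/m}/\lambda$. Let $\lambda$ be the least power of $4$ with
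\[
\lambda\ge\max\big\{s,\ (8\sigma_S(\hat y)/\varepsilon)^{2/3},\ 88\sqrt{s/m}\,R_1/\varepsilon\big\},
\]
so that $B(\lambda)\le\varepsilon/4$. Let $i\ge0$ be minimal with $2^{-2^i}R_1\le\varepsilon/2$, and define $j$ by $4^j=4^i\lambda$. Since $\eta_{j-1}\le\sqrt{D_0}\le R_1$, \eqref{eq:rec} gives $\eta_j\le\varepsilon$. Finally, $\EE K_j\le6000\,m\lambda4^i$ and $2^i\le C\log(2+R_1/\varepsilon)$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
We first show that the new rates cannot come from a better analysis of ARBK.

\begin{example}\label{ex:arbk}
Fix $k\ge m$ and $\delta=1/(8\tau^2)$. Let $f(x)=\|x\|_1+\frac12\|x\|_2^2$, $\bA=\mathbf I_m$ and $b=\delta e_1$. Then $\hat y=(1+\delta)e_1$ is a dual solution, so $R_p\le9/8$ for every $p$. For $0\le u\le1$ we have $\nabla\Psi(ue_1)=-\delta e_1$ and $D(ue_1)\ge\delta(1-u)$. In dual form \cite{TLN}, ARBK starts from $y_0=z_0=0$, draws $i_l$ uniformly and sets
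\[
v_l=(1-\theta_l)y_l+\theta_lz_l,\quad z_{l+1}=z_l-\frac{\nabla_{i_l}\Psi(v_l)}{m\theta_l}e_{i_l},\quad y_{l+1}=v_l+m\theta_l(z_{l+1}-z_l),
\]
where $m\le1/\theta_l\le m+l$. The variable $Z=\sum_{l<k}\delta\mathbf 1_{\{i_l=1\}}/(m\theta_l)$ has mean at most $2\delta\tau^2=\frac14$, so $Z\le\frac12$ with probability at least $\frac12$. On this event, induction shows that all iterates up to step $k$ are multiples of $e_1$ with $0\le y_{l,1}\le z_{l,1}\le Z$. Hence ARBK has $\EE[D_k]\ge1/(32\tau^2)$, although the multiplier has a single nonzero entry.
\end{example}

For the general lower bound let $f=\frac12\|\cdot\|_2^2$. We call a randomized method \emph{violation-driven} if it can be implemented as follows. It keeps a set $V$ of revealed rows, initially empty. In each row access it chooses $i\in[m]$ and $x\in\mathrm{span}\{a_j:j\in V\}$, and learns whether $\scp{a_i}x=b_i$. If the equation is violated, then $(a_i,b_i)$ is revealed and $i$ joins $V$. The output lies in the same span. Memory and computation with revealed rows are unrestricted.

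On systems with unit rows, the Kaczmarz method, ARBK and its restarts are violation-driven when started at zero. So is RWBK, because its vectors $y,G,U,d,d'$ and $\bP w_l$ vanish outside $V$. Methods that store or sketch satisfied rows are not in this class. The proof below hides the classical chain among the rows by a random permutation, as in \cite{CJJS}.

\begin{theorem}\label{thm:lower}
Let $m\le k\le m^2/34$ and $\tau=k/m$. For every violation-driven method there is a consistent system with $m$ unit rows and $D_0\le R_2^2$ such that, for all $0<p\le2$,
\[
\EE\|x_k-\hat x\|_2^2\ge\frac{R_p^2}{18\,(34\tau)^{1+2/p}} .
\]
\end{theorem}
\begin{proof}
Let $K=2\lceil16\tau\rceil\le34\tau\le m$ and $n=m+1$, and let $\chi$ be a uniformly random permutation of $[m]$. Set $a_{\chi(j)}=(e_j-e_{j+1})/\sqrt2$ for $j\le K$ and $a_{\chi(j)}=e_{j+1}$ for $j>K$. Let $b_{\chi(1)}=1/\sqrt2$ be the only nonzero entry of $b$. The rows are independent, and direct substitution shows that
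\[
\hat x=e_1-\frac1{K+1}\sum_{j=1}^{K+1}e_j,\qquad\hat y_{\chi(j)}=\sqrt2\,\max\Big\{1-\frac j{K+1},0\Big\}.
\]
Thus $R_p^2\le2K^{2/p}$ and $D_0\le\frac12\le R_2^2$.

If $V=\{\chi(1),\dots,\chi(j)\}$ with $0\le j<K$, the only unrevealed row that can be violated is $\chi(j+1)$. So the rows are revealed in this order, and the history up to the $j$th discovery depends on $\chi$ only through $\chi(1),\dots,\chi(j)$. Let $j<K/2$. Condition on these values and on the random choices of the method. Its queries up to the next discovery are then fixed, while $\chi(j+1)$ is uniform on at least $m/2$ indices. Hence the next waiting time is \emph{short}, meaning at most $m/4$ accesses, with probability at most $1/2$.

The expected number of short waiting times among the first $K/2$ is at most $K/4$. With probability at least $1/3$, fewer than $3K/8$ are short. In that case $K/2$ discoveries take more than $(K/8)(m/4)\ge k$ accesses. Then $x_k$ is supported on $[K/2]$, and
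\[
\|x_k-\hat x\|_2^2\ge\frac{K/2+1}{(K+1)^2}\ge\frac1{3K}.
\]
So for some fixed $\chi$ the expected squared error is at least $1/(9K)\ge R_p^2/(18K^{1+2/p})$.
\end{proof}

Consequently, Theorem~\ref{thm:main} is optimal in this class up to a factor depending only on $p$. This holds for $\tau\le m/34$ if $1\le p\le2$, and for $\tau\le\min\{m^{p/2},m/34\}$ if $p<1$.

\section{Conclusions}\label{sec:concl}
By learning its sampling probabilities, a Bregman-Kaczmarz method can replace the exponent $2$ in \eqref{eq:old} by the optimal exponent $1+2/p$, for all $p\in(0,2]$ at once and in the ranges stated above. The gain requires a compressible multiplier. If all its entries have comparable size, our bounds reduce to \eqref{eq:old} up to a constant. We have not proved that the second term in Theorem~\ref{thm:main}(a) is necessary, so the optimal rate for $p<1$ beyond $m^{p/2}$ passes remains open. The constants are large and were chosen to keep the proofs short, and the method has not been tested numerically.

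\end{document}
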